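# Deep Nonlinear Self-Supervised Learning Captures Every Recoverable Hidden Feature of a Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact descriptions of what nonlinear self-supervised learning (SSL) learns are mostly limited to shallow networks. We give such a description at every depth. The inputs are the $N$ leaves of a known tree of hidden features. The production rules are unknown, may differ from node to node, and may be noisy and ambiguous. Apart from non-degeneracy, we assume only that the hidden features remain statistically detectable under a little extra noise.

Each block of a deep ReLU network predicts the inputs of its neighboring blocks through a stop-gradient. We prove that **every approximate stationary point** represents all hidden features linearly, essentially as accurately as Bayes-optimal inference in the slightly noisier model. The required precision does not depend on the depth. Greedy stochastic gradient training reaches such a point from $O(\log^2N)$ unlabeled inputs, with a constant polynomial in the alphabet size. In contrast, we give instances on which supervised learning (SL) through label correlations needs $\exp(N^{\Omega(1)})$ queries or inverse precision, whatever the architecture. The training time is nearly linear in $N$, but it is not polynomial in the alphabet size.

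## 1 Introduction

A pretrained representation is useful because it retains features that no single label asks for. Liu et al. (2021) proved that a linear SSL model retains such hidden features. Yang et al. (2023) asked exactly which features a *nonlinear* SSL model learns. They answered this for one layer, two neurons and two features, with initialization near a local minimum, and left multi-layer networks open.

Depth changes the problem. In hierarchical data, a high-level feature can be uncorrelated with every low-degree polynomial of the input. It becomes visible only through the lower-level features, which are themselves learned imperfectly. A direct analysis loses a constant factor per layer, and so needs a number of samples exponential in the depth.

Korchinski, Favero, and Wyart (2026) proposed that a network avoids this cost by predicting its own latent representations. They proved this for a clustering algorithm on unambiguous grammars, where each hidden symbol is a function of its children and can be decoded exactly. With noise or ambiguity, exact decoding is impossible. The network must then carry uncertain beliefs through all its layers, and every layer adds error.

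We prove that these errors do not accumulate. Our results are as follows.

1. We describe the features at every approximate stationary point of a deep nonlinear SSL model. Up to a well-conditioned linear map, each block outputs an estimate of the posterior of its hidden feature. This estimate competes with exact inference in a slightly noisier model (Theorem 1).
2. We train the model from random hidden weights and zero output weights. The number of samples is quadratic in the depth and polynomial in the alphabet size, although there are $\Theta(N)$ different unknown rules (Theorem 2).
3. We separate SSL from correlational SL on the same data. The cost of the latter is doubly exponential in the depth (Theorem 3).

To our knowledge, this is the first guarantee that a gradient-trained network learns general noisy, ambiguous hierarchies from a number of samples polynomial in the depth.

## 2 Related Work

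**Analyses of the features learned by SSL.** HaoChen et al. (2021) described the minimizers of a spectral contrastive loss. Wen and Li (2021, 2022) and Yang et al. (2023) followed the training of shallow nonlinear encoders. Tian et al. (2020) showed that contrastive training amplifies the initial selectivity of ReLU neurons on a latent tree model.

**Analyses of hierarchical data.** The closest works concern the Random Hierarchy Model of Cagnetta et al. (2024). This is an unambiguous grammar of depth $L$, with $v$ symbols and $m$ rules per symbol, shared within each level. Ren et al. (2026) learn it by layerwise supervised gradient descent from $m^{(1+o(1))L}$ samples. Korchinski, Favero, and Wyart (2026) learn it by clustering from $\widetilde O(vm^3)$ unlabeled samples. Their claims for gradient-trained networks rest on experiments and on hypotheses about training. Our objective follows their idea of predicting neighboring latents. Our noise-margin assumption and their unambiguity assumption do not imply each other. Mei (2024) showed that deep networks can approximate belief propagation.

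In phylogenetics, estimating hidden states level by level gives logarithmic sample complexity in the Kesten–Stigum regime (Daskalakis, Mossel, and Roch 2011). It also works in part of the region beyond, for symmetric channels on large alphabets (Mossel, Roch, and Sly 2011). Mossel (2016) applied these methods to semi-supervised learning. These algorithms also find the tree, which we take as given. Jain et al. (2019) analyzed quantized belief propagation for a known binary channel.

**Calibration and comparison of channels.** Our proof borrows from two areas. The first supplies multicalibration by boosting (Hébert-Johnson et al. 2018), decision calibration (Zhao et al. 2021), the simulated outcomes of Dwork et al. (2021), and the link between loss minimization and calibration (Błasiok et al. 2024). The second supplies comparison through binary decisions (Torgersen 1991) and the less-noisy order in its $\chi^2$ form (Makur and Polyanskiy 2018). Gu, Roozbehani, and Polyanskiy (2020) used that order on trees. Our contribution is an induction that combines these tools and loses nothing with depth.

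## 3 Problem Formulation

### 3.1 Data Distribution

Fix $s,q\ge2$ and a complete $s$-ary tree of depth $L\ge2$, with $N=s^L$ leaves. Leaves have level $0$. We call a node *inner* if it is neither a leaf nor the root.

Each node $u$ carries a feature $h_u\in[q]$ with marginal law $\pi_u$. The root feature is drawn first. Given $h_u$, the features of the children of $u$ are drawn jointly from row $h_u$ of a stochastic matrix $Q_u\in\mathbb R^{q\times q^s}$, using fresh randomness. The input $x$ lists the features of the leaves, and $x_u$ is the part of $x$ below $u$.

The **$\delta$-noisy model** adds one operation. After a rule is applied, the feature of each child $c$ is independently replaced, with probability $\delta$, by a fresh draw from $\pi_c$. The marginals do not change. For $g\in\mathbb R^q$, viewed as a function on $[q]$, let

$$\mathcal R_u^\delta(g)=\mathbb E^\delta\big(g(h_u)-\mathbb E^\delta[g(h_u)\mid x_u]\big)^2$$

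be the Bayes risk in this model. Belief propagation attains it when all the rules are known. Write $r_u(\delta)=\sum_a\mathcal R_u^\delta(e_a)$ for the Bayes risk of estimating the one-hot vector $e_{h_u}$.

**Definition 1 (Recoverable hierarchy).** Let $\gamma,\delta\in(0,1/2]$. The hierarchy is *$(\gamma,\delta)$-recoverable* if $\pi_u(a)\ge\gamma$ for all $u$ and $a$, and every inner node $u$ satisfies:

- **(A1)** $\sigma_q(Q_u)\ge\gamma$, and for some sibling $u'$ the joint probability matrix of $(h_u,h_{u'})$ has $\sigma_q\ge\gamma$.
- **(A2)** $\mathcal R_u^\delta(g)\le(1-\gamma)\,\mathbb E g(h_u)^2$ for all $g$.

Here $\sigma_q$ is the $q$-th largest singular value. Condition (A1) is local non-degeneracy. Condition (A2) says that an ideal observer of the noisy model can explain a $\gamma$ fraction of the variance of each feature.

### 3.2 Model

Throughout, put

$$K=(2/\gamma)^s,\qquad \varepsilon=\delta^6K^{-25s}.$$

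Neither quantity depends on $L$.

**The SSL model.** A leaf outputs $z_u=e_{h_u}$. An inner node $u$ with children $c_1,\dots,c_s$ has input

$$X_u=z_{c_1}\otimes\dots\otimes z_{c_s}.$$

Its target $Y_u$ is the concatenation of $X_{u'}$ over the siblings $u'$ of $u$. A predictor $p_u=p_u(X_u)$, with $\|p_u\|\le K$ everywhere, is trained on

$$\mathcal L_u=\mathbb E\,\|p_u-\operatorname{stopgrad}(Y_u)\|^2 .$$

The block outputs $z_u=G_up_u\in\mathbb R^q$, where $G_u$ is a whitening map. Its rows are $\hat\lambda_i^{-1/2}\hat v_i^\top$, for the top $q$ eigenpairs of a symmetric estimate $\widehat\Sigma_u$ of $\mathbb E p_up_u^\top$.

Thus sibling patches serve as the two views, and there are no negative pairs. The stop-gradient is as in Chen and He (2021), and whitening is used in Ermolov et al. (2021).

**Training.** Theorem 1 allows any predictors. For Theorem 2 we use residual ReLU networks, trained one layer at a time in the manner of boosting (Huang et al. 2018). Let $d=sq^s+1$, and draw $\theta_1,\dots,\theta_m$ independently and uniformly from the unit sphere of $\mathbb R^d$. Set $p^0=0$ and

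$$p^{k+1}=\Pi\Big(p^k+\sum_{j=1}^m a_{kj}\,(\theta_j\cdot\phi^k)_+\Big),\qquad \phi^k=(p^k,X_u,1),$$

where $\Pi$ is the projection onto the ball of radius $K$. All output weights $a_{kj}$ start at zero.

Levels are trained from the bottom up. At step $k$, all unfinished blocks of the current level share one fresh batch. Each computes the batch averages

$$\hat g_j=\widehat{\mathbb E}\big[(Y_u-p^k)(\theta_j\cdot\phi^k)_+\big].$$

The vector $-2\hat g_j$ is the gradient of the batch loss in $a_{kj}$, before projection. Choose the index $j$ with the largest $\|\hat g_j\|$.

- If $\|\hat g_j\|>\varepsilon/2$, take the gradient step $a_{kj}=K^{-16s}\hat g_j$.
- Otherwise stop, set $p_u=p^k$, and compute $\widehat\Sigma_u$ on this batch.

**The SL model.** Let $y$ be a uniformly distributed label in $[q]$. A *correlational learner* adaptively chooses classes $a$ and functions $f:[q]^N\to[-1,1]$. For each choice it receives

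$$\mathbb E\big[f(x)(\mathbf 1\{y=a\}-1/q)\big]$$

up to an error $\tau$, and it finally outputs a classifier. This covers gradient descent on the loss $-\mathbb E\langle F(x),e_y-\mathbf 1/q\rangle$ for any network $F$ with bounded or clipped parameter derivatives, when gradients have precision $\tau$. Some restriction on SL is unavoidable, because an unrestricted learner could set the labels aside and run SSL.

**Definitions and notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max(t,0)$.

**Definition 2 (Stationary block).** Block $u$ is *$\varepsilon$-stationary* if $\|\widehat\Sigma_u-\mathbb E p_up_u^\top\|\le\varepsilon$ and

$$\big\|\mathbb E\big[(Y_u-p_u)\,\big(\theta\cdot(p_u,X_u,1)\big)_+\big]\big\|\le\varepsilon\qquad\text{for every unit vector }\theta .\tag{1}$$

Condition (1) says that any additional ReLU neuron, attached with zero output weight, receives a small gradient. It does not require $p_u$ to be close to a minimizer of $\mathcal L_u$.

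## 4 Deep SSL Learns Features That Correlational SL Cannot

### 4.1 The Learning Abilities of the Two Models

**Theorem 1.** *Suppose that the hierarchy is $(\gamma,\delta)$-recoverable and that every block is $\varepsilon$-stationary. Then for every inner node $u$ there is a matrix $H_u$, with $\|H_u\|\le2/\gamma$ and $\|H_u^{-1}\|\le3$, such that $\mu_u=H_u^{-1}z_u$ satisfies*

$$\mathbb E\big(g(h_u)-g\cdot\mu_u\big)^2\le\mathcal R_u^\delta(g)+\delta\,\mathbb E g(h_u)^2\qquad\text{for all }g\in\mathbb R^q.$$

The left side is the error of a linear probe on a new input. The risk on the right is that of the best estimator of any form, given all the rules of the noisy model.

**Theorem 2.** *There is a constant $C$, depending only on $s$, with the following property. Let the hierarchy be $(\gamma,\delta)$-recoverable, let $\beta\in(0,1/2)$, and take $m=\lceil(\gamma\delta)^{-Cq^s}\log(2/\beta)\rceil$. For a suitable batch size, with probability at least $1-\beta$, training stops with every block $\varepsilon$-stationary after using at most*

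$$(\gamma\delta)^{-O_s(1)}\,L\log(N/\beta)$$

*unlabeled inputs. Each trained block has at most $(\gamma\delta)^{-O_s(1)}$ neurons with nonzero output weight.*

For fixed $s$, and $1/\gamma$ and $1/\delta$ polynomial in $q$, the sample size is $\operatorname{poly}(q)\log^2N$. For fixed $q,s,\gamma,\delta,\beta$, training takes $O(N\log^2N)$ arithmetic operations.

**Theorem 3.** *Let $q=73$, $s=6$, and let the label $y$ be the feature of the first child of the root. For every $L\ge2$ there is a finite family of hierarchies with the following properties.*

1. *Every member is $(1/73,1/1000)$-recoverable. With probability $0.99$, SSL on $O(\log^2N)$ unlabeled inputs gives a representation on which a linear probe, fitted to $O(1)$ labels, has expected accuracy at least $0.99$.*
2. *Put $\rho=2^{-2^{L-2}}\le 2^{-N^{0.38}/4}$. For every correlational learner that makes $k$ queries with tolerance $\tau$, there are valid answers under which its expected accuracy on a uniformly random member is at most*
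$$1/q+\sqrt{q\rho}+k\rho/\tau^2 .$$

### 4.2 Discussion

**The learned features are posteriors.** Sum Theorem 1 over $g=e_1,\dots,e_q$ and use the orthogonality property of conditional expectation. This gives

$$\mathbb E\big\|\mu_u-\mathbb P(h_u=\cdot\mid x_u)\big\|^2\le r_u(\delta)-r_u(0)+\delta .\tag{2}$$

The right side is small at most noise levels, regardless of depth. To see this, fix a base hierarchy with risk function $r_u$, and let the data come from its $t$-noisy version. By Lemma 1 below, $r_u$ is nondecreasing. It takes values in $[0,1]$, and we extend it by a constant beyond $1$. The right side of (2) is then at most $r_u(t+\delta)-r_u(t)+\delta$, and

$$\int_0^1\big(r_u(t+\delta)-r_u(t)\big)\,dt\le\delta .$$

So, for each $u$, the error in (2) is at most $2\sqrt\delta$ whenever Theorem 1 applies, except on a set of $t$ of measure at most $\sqrt\delta$. In this sense the network learns belief propagation.

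**The threshold is information-theoretic.** Suppose that each child independently copies its parent with probability $\lambda>0$, and is uniform otherwise. Then (A1) holds for some $\gamma>0$ independent of $L$, and the $\delta$-noisy model has parameter $\lambda(1-\delta)$. By symmetry, the fraction of variance explained is the same for all nonconstant $g$. Hence (A2) holds uniformly in $L$, for some $\gamma$ and $\delta$, at every $\lambda$ above the reconstruction threshold $\lambda_c$. Below $\lambda_c$, no encoder retains information about $h_u$ as the level of $u$ grows.

For $q\ge5$ we have $\lambda_c<s^{-1/2}$ (Sly 2011). Between these two values low-degree polynomials of the input fail (Huang and Mossel 2025), whereas our network succeeds.

**Limitations.** The tree is known, the losses are local, and the levels are trained in order. The exponents are not optimized. The trained blocks have polynomial size, but the pool of $m$ candidate neurons is exponential in $q^s$. The pool serves only to find a violation of (1), a type of task related to agnostic learning of halfspaces (Gopalan, Hu, and Rothblum 2024).

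### 4.3 Proof Sketch of the Main Theorems

**Proof sketch for SSL.** Learning the exact posterior given $X_u$ would be a nonparametric regression in high dimension. We avoid it. From the output $\mu_u$ we build a *surrogate channel* $S_u$, which describes a world in which $\mu_u$ is essentially the true posterior. Stationarity implies that no single neuron distinguishes this world from the real one.

Bayes' rule is multilinear before normalization. An optimal binary decision at a parent is therefore a halfspace in $X_u$. It is also a halfspace in each child's output when the other outputs are fixed. Single neurons thus suffice to show that $S_u$ makes every binary decision almost as well as the surrogates of all its children together.

By (A2), this small additive loss costs less than one application of $\delta$-noise, in the less-noisy order. That order is preserved *exactly* by the production rules. Each block's error is charged to its own edge of the noisy model, so no error term passes to the next level.

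**Proof sketch for SL.** Each rule splits its feature into secret shares and emits each share twice. The duplicates give SSL its signal. Any single share is independent of its parent. After a random relabeling of the leaves, this makes label correlations shrink quadratically at each level.

## 5 Conclusion

**Summary.** On a recoverable hierarchy, a local first-order condition on the SSL loss forces a deep nonlinear network to represent the features of all inner nodes. The condition can be reached from polylogarithmically many unlabeled inputs, even when label correlations give almost no signal.

**Future work.** It remains open whether the training time can also be polynomial in the alphabet size. It would also be valuable to treat a single end-to-end loss, and hierarchies whose patches overlap.

## References

- Błasiok, J.; Gopalan, P.; Hu, L.; Kalai, A. T.; and Nakkiran, P. 2024. Loss minimization yields multicalibration for large neural networks. *ITCS*.
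- Cagnetta, F.; Petrini, L.; Tomasini, U. M.; Favero, A.; and Wyart, M. 2024. How deep neural networks learn compositional data: The Random Hierarchy Model. *Physical Review X*.
- Chen, X.; and He, K. 2021. Exploring simple Siamese representation learning. *CVPR*.
- Daskalakis, C.; Mossel, E.; and Roch, S. 2011. Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture. *Probability Theory and Related Fields*.
- Dwork, C.; Kim, M. P.; Reingold, O.; Rothblum, G. N.; and Yona, G. 2021. Outcome indistinguishability. *STOC*.
- Ermolov, A.; Siarohin, A.; Sangineto, E.; and Sebe, N. 2021. Whitening for self-supervised representation learning. *ICML*.
- Gopalan, P.; Hu, L.; and Rothblum, G. N. 2024. On computationally efficient multi-class calibration. *COLT*.
- Gu, Y.; Roozbehani, H.; and Polyanskiy, Y. 2020. Broadcasting on trees near criticality. arXiv:2005.07801.
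- HaoChen, J. Z.; Wei, C.; Gaidon, A.; and Ma, T. 2021. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Hébert-Johnson, Ú.; Kim, M. P.; Reingold, O.; and Rothblum, G. N. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Huang, F.; Ash, J.; Langford, J.; and Schapire, R. 2018. Learning deep ResNet blocks sequentially using boosting theory. *ICML*.
- Huang, H.; and Mossel, E. 2025. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.
- Jain, V.; Koehler, F.; Liu, J.; and Mossel, E. 2019. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*.
- Koehler, F.; and Mossel, E. 2022. Reconstruction on trees and low-degree polynomials. *NeurIPS*.
- Korchinski, D. J.; Favero, A.; and Wyart, M. 2026. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734.
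- Liu, H.; HaoChen, J. Z.; Gaidon, A.; and Ma, T. 2021. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025.
- Makur, A.; and Polyanskiy, Y. 2018. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*.
- Mei, S. 2024. U-Nets as belief propagation: Efficient classification, denoising, and diffusion in generative hierarchical models. arXiv preprint.
- Mossel, E. 2001. Reconstruction on trees: Beating the second eigenvalue. *Annals of Applied Probability*.
- Mossel, E. 2016. Deep learning and hierarchical generative models. arXiv:1612.09057.
- Mossel, E.; Roch, S.; and Sly, A. 2011. On the inference of large phylogenies with long branches: How long is too long? *Bulletin of Mathematical Biology*.
- Ren, Y.; Dandi, Y.; Krzakala, F.; and Lee, J. D. 2026. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
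- Sly, A. 2011. Reconstruction for the Potts model. *Annals of Probability*.
- Tian, Y.; Yu, L.; Chen, X.; and Ganguli, S. 2020. Understanding self-supervised learning with dual deep networks. arXiv:2010.00578.
- Torgersen, E. 1991. *Comparison of Statistical Experiments*. Cambridge University Press.
- Wen, Z.; and Li, Y. 2021. Toward understanding the feature learning process of self-supervised contrastive learning. *ICML*.
- Wen, Z.; and Li, Y. 2022. The mechanism of prediction head in non-contrastive self-supervised learning. arXiv:2205.06226.
- Yang, R.; Li, X.; Jiang, B.; and Li, S. 2023. Understanding representation learnability of nonlinear self-supervised learning. *AAAI*. arXiv:2401.03214.
- Zhao, S.; Kim, M. P.; Sahoo, R.; Ma, T.; and Ermon, S. 2021. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*.

# Appendix

## A Proof of Theorem 1

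We state six lemmas and deduce the theorem. The lemmas are proved in Appendix D.

**Channels.** A *kernel* $W$ assigns to each input $a$ a signed measure $W(\cdot|a)$ on a finite set. It is a *channel* if these are probability measures. We treat kernels as matrices, so that

$$vW(x)=\sum_av_aW(x|a),\qquad Wf(a)=\sum_xW(x|a)f(x).$$

For a vector $v$ and a probability vector $P$, define

$$Z_W(v)=\sum_x\big(vW(x)\big)_+=\max_{0\le f\le1}v\cdot Wf,\qquad I_W(P,v)=\sum_x\frac{(vW(x))^2}{PW(x)},$$

with $0/0=0$. Write $Pg$ for the entrywise product. If $h\sim P$ and $x\sim W(\cdot|h)$, then $I_W(P,Pg)=\mathbb E(\mathbb E[g(h)|x])^2$.

For channels, write $W\succeq V$ if $I_W(P,Pg)\ge I_V(P,Pg)$ for all $P$ and $g$. This is the less-noisy order. The next lemma is standard.

**Lemma 1.** *The order $\succeq$ is preserved by tensor products of channels and by left multiplication by a channel. If $D=(1-\delta)I+\delta\mathbf 1\pi^\top$ for a probability vector $\pi$, then $W\succeq DW$.*

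The following lemma turns an approximate comparison into an exact one.

**Lemma 2.** *Let $S,W$ be channels with $Z_S(v)\ge Z_W(v)-\xi\|v\|_1$ for all $v$. Then*

$$I_S(P,Pg)\ge I_W(P,Pg)-8\xi\|g\|_\infty^2\qquad\text{for all }P,g.\tag{3}$$

*Suppose also that $\min_a\pi(a)\ge\gamma$, that $I_W(\pi,\pi g)\ge\gamma\,\mathbb E_\pi g^2$ for all $g$, and that $\xi\le\delta^3\gamma^4/8$. Then $S\succeq DW$, with $D$ as in Lemma 1.*

**The induction hypothesis.** Let $T_u$ and $V_u$ be the channels from $h_u$ to $x_u$ in the true and the $\delta$-noisy model. Both are the identity at a leaf. With $D_u=(1-\delta)I+\delta\mathbf 1\pi_u^\top$,

$$T_u=Q_u\bigotimes_cT_c,\qquad V_u=Q_u\bigotimes_c(D_cV_c),$$

where $c$ ranges over the children of $u$. Put

$$\omega=(K^{13}\varepsilon)^{1/2},\qquad \eta=K^2\omega,\qquad\Lambda=K^{7s},\qquad\xi=K^2\Lambda\omega .$$

Since $\gamma\le1/q$, we have $K\ge(2q)^s\ge8s$ and $K\ge4/\gamma^2$. Therefore

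$$\xi=\delta^3K^{8.5-5.5s}\le\delta^3K^{-2}\le\delta^3\gamma^4/8.$$

We use the ramp $\psi(t)=(t/\omega)_+-(t/\omega-1)_+$. It takes values in $[0,1]$ and satisfies $t\psi(t)\ge t_+-\omega$.

Let $P_u$ be the law of $x_u$, and let $F_u$ be the matrix with columns $\mathbb E[z_u|h_u=a]$. Given an invertible matrix $H_u$, put $\mu_u=H_u^{-1}z_u$ and define the signed kernel

$$M_u(x|a)=\frac{\mu_{u,a}(x)P_u(x)}{\pi_u(a)}.$$

If $\mu_u$ were the true posterior, $M_u$ would equal $T_u$. Call $u$ **good** if there are a matrix $H_u$ and a channel $S_u$ such that:

- **(G1)** $\|\mathbb E z_uz_u^\top\|\le2$, $\|H_u^{-1}\|\le3$, and $\|z_u\|\le K^7$ everywhere.
- **(G2)** $\sigma_q(F_u)\ge\gamma/4$.
- **(G3)** For all $a$, we have $\|S_u(\cdot|a)-M_u(\cdot|a)\|_1\le\eta$. Moreover $|(T_u-S_u)f(a)|\le4\Lambda\omega$ whenever $f=\psi(w\cdot z_u)$ with $\|w\|\le\Lambda$.
- **(G4)** $S_u\succeq D_uV_u$.

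In Lemmas 3–6, the hypotheses of Theorem 1 hold, $u$ is an inner node, and all nodes of the level below $u$ are good.

**Lemma 3.** *The map $G_u$ is well defined, and there is a matrix $H_u$ satisfying (G1). Moreover,*

$$\|\mathbb E z_uz_u^\top-I\|\le K^{12}\varepsilon,\qquad\sigma_q\big(H_u\,\mathbb E[e_{h_u}z_u^\top]\big)\ge\tfrac12.\tag{4}$$

*For $f=(w\cdot z_u+t)_+$ and for $f=(w\cdot X_u+t)_+$,*

$$\big\|\mathbb E[(e_{h_u}-\mu_u)f]\big\|\le\gamma\omega^2(\|w\|+|t|).\tag{5}$$

**Lemma 4.** *There is a channel $S_u$ satisfying (G3). The second bound in (G3) also holds for $f=\psi(w\cdot X_u)$ with $\|w\|\le\Lambda$.*

**Lemma 5.** *Let $W=Q_u\bigotimes_cS_c$. Then $Z_{S_u}(v)\ge Z_W(v)-\xi\|v\|_1$ for all $v$.*

**Lemma 6.** *For every unit vector $g$,*

$$\mathbb E(g\cdot\mu_u)^2\ge I_{S_u}(\pi_u,\pi_ug)-4\eta,$$

$$\mathbb E\big(g(h_u)-g\cdot\mu_u\big)^2\le\mathbb E g(h_u)^2-\mathbb E(g\cdot\mu_u)^2+\eta .$$

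**Proof of Theorem 1.** We show by induction on the level that every non-root node is good. A leaf is good with $H_u=I$ and $S_u=M_u=T_u=I$.

Let $u$ be an inner node. Lemmas 3 and 4 give (G1) and (G3). Let $W$ be as in Lemma 5. By (G4) for the children and Lemma 1, $W\succeq V_u$. Hence, by (A2),

$$I_W(\pi_u,\pi_ug)\ge I_{V_u}(\pi_u,\pi_ug)=\mathbb E g(h_u)^2-\mathcal R_u^\delta(g)\ge\gamma\,\mathbb E g(h_u)^2 .$$

Lemmas 5, 2 and 1 now give $S_u\succeq D_uW\succeq D_uV_u$. This is (G4).

Let $g$ be a unit vector, so that $\mathbb E g(h_u)^2\ge\gamma$. By (3) and Lemma 6,

$$\mathbb E(g\cdot\mu_u)^2\ge\mathbb E g(h_u)^2-\mathcal R_u^\delta(g)-12\xi\ge\gamma^2-12\xi\ge\gamma^2/2 .\tag{6}$$

The matrix $H_u\,\mathbb E[\mu_u\mu_u^\top]H_u^\top=\mathbb E z_uz_u^\top$ has norm at most $2$, so (6) gives $\|H_u\|\le2/\gamma$. By (4), $\sigma_q(\mathbb E e_{h_u}z_u^\top)\ge\gamma/4$. Since $F_u=\mathbb E[z_ue_{h_u}^\top]\operatorname{diag}(\pi_u)^{-1}$, we obtain (G2). This closes the induction.

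Finally, (6) and the second bound of Lemma 6 give

$$\mathbb E\big(g(h_u)-g\cdot\mu_u\big)^2\le\mathcal R_u^\delta(g)+13\xi ,$$

and $13\xi\le\delta\gamma\le\delta\,\mathbb E g(h_u)^2$. The claim for general $g$ follows by scaling. ∎

## B Proof of Theorem 2

Put

$$\bar K=K^{8s},\qquad r=\frac{\varepsilon}{4\bar K^2},\qquad k_*=\Big\lceil\frac{8K^2\bar K^2}{\varepsilon^2}\Big\rceil+1 .$$

**The random neurons form a net.** The sphere is covered by at most $(6/r)^d$ caps of radius $r/2$. These caps are congruent, so each has measure at least $(r/6)^d$. If

$$m\ge(6/r)^d\big(d\log(6/r)+\log(2/\beta)\big),$$

then with probability at least $1-\beta/2$ every cap contains some $\theta_j$. The stated $m$ meets this bound for a suitable $C$. We condition on this event, so the $\theta_j$ form an $r$-net.

**The batch averages are accurate.** Suppose that all lower blocks are $\varepsilon$-stationary. The induction of Appendix A shows that all lower nodes are good. Thus $\|X_u\|\le K^{7s}$, and both $\|\phi^k\|$ and $\|Y_u-p^k\|$ are at most $\bar K$.

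The batch at step $k$ is independent of the current network. Let $g_j$ be the population value of $\hat g_j$. Apply Hoeffding's inequality to each coordinate, and take a union bound over coordinates, neurons, nodes and the first $k_*$ steps. A batch size

$$n=O\big(d^2\bar K^4\varepsilon^{-2}\log(dmNk_*/\beta)\big)$$

ensures, with total failure probability at most $\beta/2$, that in all these steps

$$\|\hat g_j-g_j\|\le\varepsilon/8,\qquad\big\|(\widehat{\mathbb E}-\mathbb E)\,p^k(p^k)^\top\big\|\le\varepsilon .$$

**Each update lowers the loss.** In an update, $\|\hat g_j\|>\varepsilon/2$, so $\hat g_j\cdot g_j\ge\frac34\|\hat g_j\|^2$. Before projection, the population loss changes by at most

$$-2\bar K^{-2}\,\hat g_j\cdot g_j+\bar K^{-4}\|\hat g_j\|^2\,\bar K^2\le-\frac{\varepsilon^2}{8\bar K^2}.$$

Up to an additive constant, the loss of a predictor $p$ is $\mathbb E\|p-\mathbb E[Y_u|x_u]\|^2$. By (8) below, which uses only that the lower nodes are good, $\|\mathbb E[Y_u|x_u]\|\le K$. So the projection cannot increase the loss, and the total decrease from $p^0=0$ is at most $K^2$. The block therefore stops within $k_*$ steps.

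**The final block is stationary.** At termination, $\|g_j\|\le5\varepsilon/8$ for all $j$. The vector in (1) is $\bar K^2$-Lipschitz in $\theta$. Its norm is thus at most $5\varepsilon/8+\bar K^2r\le\varepsilon$ on the whole sphere.

Induction on the level completes the argument. Training uses at most $Lk_*n$ inputs, and each block has at most $k_*$ active neurons. Since $q\le1/\gamma$ and $n$ depends on $m$ only through $\log m$, the stated bounds follow. ∎

## C Proof of Theorem 3

Identify $[q]$ with the field $\mathbb F_{73}$, and let the root be uniform. A node with feature $a$ draws a uniform $b\in\mathbb F_{73}$ and gives its children the features

$$(a+b,\ a+b,\ a+2b,\ a+2b,\ a+3b,\ a+3b).$$

We call $a+b$, $a+2b$ and $a+3b$ the three *shares*. Each leaf $i$ is then relabeled by a permutation $\kappa_i$ of $\mathbb F_{73}$. The family is indexed by $\kappa=(\kappa_i)_{i\le N}$. Secret sharing on trees goes back to Mossel (2001); see also Koehler and Mossel (2022).

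**Recoverability.** All marginals are uniform. The rows of $Q_u$ have disjoint supports and norm $q^{-1/2}$. Each inner node has a sibling with the same feature, and their joint matrix is $I/q$. So (A1) holds with $\gamma=1/q$.

Let $\delta=1/1000$. Two distinct outputs of the rule differ in at least four positions, so nearest-codeword decoding corrects one error. Apply this decoder recursively in the $\delta$-noisy model. Let $\alpha_\ell$ be its largest error probability at level $\ell$, conditional on the true feature. Then $\alpha_0=0$ and

$$\alpha_{\ell+1}\le\tbinom62(\alpha_\ell+\delta)^2 .$$

By induction $\alpha_\ell\le\delta$. It follows that $r_u(\delta)\le2\delta$ and

$$\mathcal R_u^\delta(g)\le2\delta\|g\|^2=2q\delta\,\mathbb E g(h_u)^2,$$

which gives (A2).

**The linear probe.** Let $z$ be the output at the labeled node, and put $\Sigma=\mathbb E zz^\top$. By Theorems 1 and 2 with $\beta=0.01$, the best linear predictor $A^*$ satisfies $\mathbb E\|e_y-A^*z\|^2\le3\delta$.

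Let $\widehat A$ be the average of $e_yz^\top$ over $n'$ fresh labeled examples. Its mean is $A^*\Sigma$, and its total variance is at most $2q/n'$. By (4), $\|A^*\|_F^2\le2$ and $\|\Sigma-I\|\le K^{12}\varepsilon$. The expected excess risk of $\widehat A$ is therefore at most

$$2\,\mathbb E\|\widehat A-A^*\|_F^2\le4q/n'+4K^{24}\varepsilon^2\le2\delta$$

for $n'=4q/\delta$. Predict the largest coordinate of $\widehat Az$. A mistake forces $\|e_y-\widehat Az\|^2\ge1/2$, so the expected error is at most $10\delta=0.01$. This proves part 1.

**Label correlations are small.** Put $\chi_a(y)=\mathbf 1\{y=a\}-1/q$. We claim that for every fixed $f$ with $|f|\le1$,

$$\mathbb E_\kappa\big(\mathbb E[f(x)\chi_a(y)\mid\kappa]\big)^2\le\rho/q .\tag{7}$$

The left side equals $\mathbb E[f(x)f(x')\chi_a(y)\chi_a(y')]$, for two samples that are independent given a common uniform $\kappa$.

Before relabeling, the full configuration $h$ is uniform on a vector space. So $\Delta=h-h'$ has the same law as $h$ and is independent of $h'$. Let $O$ record which leaves have $\Delta_i=0$. Given $h$ and $h'$, the law of $(x,x')$ over the random $\kappa$ depends only on $O$. Averaging also over $h'$, the left side of (7) becomes

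$$\tfrac1q\,\mathbb E\big[F(O)\,\chi_0(y-y')\big]$$

for some function $F$ with $|F|\le1$.

Call a channel *$t$-revealing* if it has the form $(1-t)\nu+tW'(\cdot|a)$, with $\nu$ a probability measure independent of $a$ and $W'$ a channel. We show that the channel from $\Delta_u$ to the part of $O$ below $u$ is $t_\ell$-revealing at level $\ell$, where

$$t_1=3/q,\qquad t_{\ell+1}=12t_\ell^2 .$$

At level $1$, the pattern without zeros has probability at least $1-3/q$ for every input. This gives the base case.

For the induction step, generate the observation below each child by first tossing an independent coin of bias $t_\ell$. Use $W'$ on heads and $\nu$ on tails. There are $12$ pairs of children that carry different shares. Unless both coins of such a pair show heads, the observation depends on at most one share. A single share is uniform whatever the parent's feature. This proves the recursion.

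Consequently $12t_\ell\le(36/73)^{2^{\ell-1}}\le2^{-2^{\ell-1}}$. With probability at least $1-6t_{L-1}\ge1-\rho$, all six coins at the children of the root show tails. On this event $O$ is independent of $y-y'$, and $\chi_0(y-y')$ has mean zero. This proves (7).

**The lower bound.** Fix the learner's random seed, and answer $0$ whenever that is valid. If all answers are $0$, the learner asks a fixed list of queries and outputs a fixed classifier $\hat y$. By (7) and Markov's inequality, the actual run differs from this one with probability at most $k\rho/\tau^2$ over $\kappa$.

The accuracy of $\hat y$ is

$$\frac1q+\sum_a\mathbb E\big[\mathbf 1\{\hat y(x)=a\}\chi_a(y)\mid\kappa\big].$$

By (7), its average over $\kappa$ is at most $1/q+\sqrt{q\rho}$. Adding the two bounds proves part 2. ∎

## D Auxiliary Lemmas

**Proof of Lemma 1.** Let $U$ be a real random variable, jointly distributed with the input $h$ and independent of the output $x$ given $h$. Put $g=\mathbb E[U|h]$ and let $P$ be the law of $h$. The least mean squared error of predicting $U$ from $x$ is $\mathbb E U^2-I_W(P,Pg)$. So $W\succeq V$ holds exactly when $W$ gives an error no larger than $V$ for every law of $(U,h)$.

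Left multiplication by a channel only changes the law of $(U,h)$, so it preserves the order. For tensor products, replace one factor at a time, and apply the characterization conditionally on the outputs of the other factors. Finally, an output of $DW$ can be simulated from an output of $W$: with probability $\delta$, replace it by a draw from $\pi W$. ∎

**Proof of Lemma 2.** Let $b=\|g\|_\infty$. For $|t|\le b$,

$$t^2=2\int_0^b\big[(t-r)_++(-t-r)_+\big]\,dr .$$

Apply this to $t=\mathbb E[g(h)|x]$ and average. We get

$$I_W(P,Pg)=2\int_0^b\big[Z_W\big(P(g-r\mathbf 1)\big)+Z_W\big(P(-g-r\mathbf 1)\big)\big]\,dr,$$

and likewise for $S$. Both arguments of $Z$ have $\ell_1$ norm at most $2b$, which gives (3).

For the second claim, fix $P$ and $g$. Adding a constant to $g$ changes $I_S$ and $I_{DW}$ by the same amount. So we may assume that $v=Pg$ has sum zero. Put $P'=(1-\delta)P+\delta\pi$. Since $vD=(1-\delta)v$ and $PD=P'$,

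$$I_{DW}(P,v)=(1-\delta)^2I_W(P',v).$$

Entrywise we have $\delta\gamma\le P'\le\pi/\gamma$. The lower bound gives $\|v/P'\|_\infty\le\|v\|/(\delta\gamma)$. The upper bound gives

$$I_W(P',v)\ge\gamma I_W(\pi,v)\ge\gamma^2\sum_a\frac{v_a^2}{\pi(a)}\ge\gamma^2\|v\|^2 .$$

Apply (3) at the prior $P'$, and use $\xi\le\delta^3\gamma^4/8$:

$$I_S(P',v)\ge I_W(P',v)-\frac{8\xi\|v\|^2}{\delta^2\gamma^2}\ge(1-\delta)I_W(P',v).$$

Finally, $P\le P'/(1-\delta)$, so

$$I_S(P,v)\ge(1-\delta)I_S(P',v)\ge(1-\delta)^2I_W(P',v)=I_{DW}(P,v).\qquad∎$$

In the remaining proofs we drop the subscript $u$ from $h,p,z,\mu,\pi,X,Y,G$ and $H$.

**Proof of Lemma 3.** By (G1), $\|\mathbb E[z_cz_c^\top|h_c=b]\|\le2/\gamma$ for each child $c$. The children's outputs are independent given their features. Hence $\|\mathbb E[XX^\top|h=a]\|\le K$, and the same bound holds at each sibling of $u$.

Let $\Gamma$ be the matrix with columns $\mathbb E[Y|h=a]$. These have norm at most $\sqrt{sK}\le K$. Given $h$, the patch $x_u$ is independent of the other leaves. Therefore

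$$\mathbb E[Y|x_u]=\Gamma\,\mathbb E[e_h|x_u],\qquad\|\mathbb E[Y|x_u]\|\le K.\tag{8}$$

The matrix with columns $\mathbb E[X|h=a]$ is $B_u=(\bigotimes_cF_c)Q_u^\top$. By (G2) and (A1),

$$\sigma_q(B_u)\ge(\gamma/4)^s\gamma\ge K^{-2}.$$

Let $u'$ be the sibling from (A1), and let $J$ be the joint matrix of $(h_{u'},h_u)$. The matrix $\mathbb E X_{u'}X^\top=B_{u'}JB_u^\top$ is a block of rows of $\mathbb E YX^\top$. Thus

$$\sigma_q(\mathbb E YX^\top)\ge\gamma K^{-4}\ge2K^{-5}.$$

Since $t=t_+-(-t)_+$, condition (1) gives

$$\|\mathbb E(Y-p)X^\top\|\le2\varepsilon,\qquad\|\mathbb E(Y-p)p^\top\|\le2\varepsilon .$$

So $\sigma_q(\mathbb E pX^\top)\ge K^{-5}$. By the Cauchy–Schwarz inequality, $\|w^\top\mathbb E pX^\top\|^2\le K\,\mathbb E(w\cdot p)^2$ for all $w$. The $q$-th eigenvalue of $\mathbb E pp^\top$ is therefore at least $K^{-11}$, and that of $\widehat\Sigma_u$ is at least $K^{-12}$. Using $G\widehat\Sigma_uG^\top=I$, we obtain

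$$\|G\|\le K^6,\qquad\|z\|\le K^7,\qquad\|\mathbb E zz^\top-I\|\le K^{12}\varepsilon .$$

Define $H=G\Gamma$. By (8), every function $f$ of $x_u$ satisfies

$$\mathbb E[(He_h-z)f]=G\,\mathbb E[(Y-p)f].\tag{9}$$

Taking for $f$ the coordinates of $z=Gp$ gives

$$\|H\,\mathbb E[e_hz^\top]-I\|\le3K^{12}\varepsilon\le\tfrac12 .$$

This proves (4). Since $\|\mathbb E e_hz^\top\|\le\sqrt2$, it also gives $\sigma_q(H)\ge1/3$. So (G1) holds.

Each function $f$ in (5) is a ReLU neuron in $(p,X,1)$ whose weight vector has norm at most $K^6(\|w\|+|t|)$. By (1) and (9), the left side of (5) is at most $3K^{12}\varepsilon(\|w\|+|t|)$. Since $\gamma K\ge3$, we have $3K^{12}\varepsilon\le\gamma\omega^2$. ∎

**Proof of Lemma 4.** By the definition of $M_u$,

$$(T_u-M_u)f(a)=\frac{\mathbb E[(\mathbf 1\{h=a\}-\mu_a)f]}{\pi(a)} .$$

Let $f=\psi(w\cdot z)$ or $f=\psi(w\cdot X)$, with $\|w\|\le b$ and $b\ge1$. This is a difference of two ReLU neurons, so (5) gives

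$$|(T_u-M_u)f(a)|\le\omega^2(2b/\omega+1)\le3b\omega .\tag{10}$$

Take $f=\psi(-\mu_a)$ and $b=3$. Since $T_uf\ge0$, we get $\mathbb E[-\mu_a\psi(-\mu_a)]\le9\omega\pi(a)$. By $t\psi(t)\ge t_+-\omega$, the negative part of $M_u(\cdot|a)$ has mass at most $9\omega+\omega/\gamma$. Taking $f=1$ in (5) shows that its total mass is within $\omega^2$ of $1$.

Let $S_u(\cdot|a)$ be the positive part of $M_u(\cdot|a)$, rescaled to have mass one. Then

$$\|S_u(\cdot|a)-M_u(\cdot|a)\|_1\le\omega^2+2(9\omega+\omega/\gamma)\le\eta .$$

Combining this with (10) for $b=\Lambda$ gives $|(T_u-S_u)f(a)|\le3\Lambda\omega+\eta\le4\Lambda\omega$. ∎

**Proof of Lemma 5.** We may assume that $\|v\|_1=1$. Let $W'=Q_u\bigotimes_cM_c$. By (G3) for the children,

$$\|W(\cdot|a)-W'(\cdot|a)\|_1\le(1+\eta)^s-1\le2s\eta .\tag{11}$$

We have $vW'(x_u)=\zeta(x_u)\prod_cP_c(x_c)$, where

$$\zeta=\sum_{b\in[q]^s}(vQ_u)_b\prod_c\frac{\mu_{c,b_c}}{\pi_c(b_c)} .$$

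This is a linear form in $X$. By (G1), its coefficient vector has norm at most $(3/\gamma)^s\le K^2$.

Put $f=\psi(\zeta)$. Since $\prod_cP_c$ is a probability measure and $t\psi(t)\ge t_+-\omega$, we have $v\cdot W'f\ge Z_{W'}(v)-\omega$. Two applications of (11) give

$$v\cdot Wf\ge Z_W(v)-\omega-4s\eta .$$

Now fix the patches below all children but one, say $c$. Then $\zeta$ is a linear form in $z_c$, with coefficient norm at most $K^2K^{7(s-1)}\le\Lambda$. By (G3), replacing $S_c$ by $T_c$ changes the expectation of $f$ by at most $4\Lambda\omega$, for every value of $h_c$. All the other factors are channels, so this bound survives averaging over them. Making the $s$ replacements in turn gives

$$|Wf(a)-T_uf(a)|\le4s\Lambda\omega .$$

By Lemma 4, $|T_uf(a)-S_uf(a)|\le4\Lambda\omega$. Altogether,

$$Z_{S_u}(v)\ge v\cdot S_uf\ge Z_W(v)-(8s+5)\Lambda\omega\ge Z_W(v)-\xi.\qquad∎$$

**Proof of Lemma 6.** An affine function of $z$ is a difference of two ReLU neurons. Since $\mathbf 1\cdot e_h=1$, inequality (5) gives

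$$\mathbb E(1-\mathbf 1\cdot\mu)^2=\mathbf 1\cdot\mathbb E\big[(e_h-\mu)(1-\mathbf 1\cdot\mu)\big]\le2\sqrt q\,\omega^2(3\sqrt q+1)\le\eta^2 .$$

Let $f$ be the posterior mean of $g$ under the prior $\pi$ and the channel $S_u$. Then $|f|\le1$ and

$$I_{S_u}(\pi,\pi g)=\sum_a\pi(a)\,S_u(2g_af-f^2)(a).$$

Replacing $S_u$ by $M_u$ changes this by at most $3\eta$. Therefore

$$\begin{aligned}
I_{S_u}(\pi,\pi g)&\le\mathbb E\big[2(g\cdot\mu)f-(\mathbf 1\cdot\mu)f^2\big]+3\eta\\
&\le\mathbb E\big[2(g\cdot\mu)f-f^2\big]+4\eta\\
&\le\mathbb E(g\cdot\mu)^2+4\eta .
\end{aligned}$$

For the second bound, expand

$$\mathbb E\big(g(h)-g\cdot\mu\big)^2=\mathbb E g(h)^2-\mathbb E(g\cdot\mu)^2-2\,g\cdot\mathbb E\big[(e_h-\mu)(g\cdot\mu)\big].$$

By (5), the last term has absolute value at most $12\omega^2\le\eta$. ∎
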